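# Slow Policy Updating in LIMIDs with Random Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single Policy Updating solves a soluble limited memory influence diagram (LIMID) in one suitably ordered cycle from the uniform strategy, whatever its probabilities and utilities are. We show that a diagram can also force the opposite behaviour for nearly all probabilities and utilities.

We construct diagrams of size polynomial in $n$, with binary variables, one value node and bounded treewidth, and draw every table entry independently and uniformly from $[0,1]$. For any initial strategy chosen independently of the tables, with probability at least $1-2^{-n}$ the algorithm, with its exact stopping rule, performs at least $2^n$ cycles. This holds simultaneously for all updating orders, including orders chosen with knowledge of the tables.

**Key words:** Average-case complexity; influence diagram; local search; lower bound; single policy updating; smoothed analysis; treewidth.

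## 1 Introduction

This article studies how long it takes to find a locally optimal strategy in a decision problem with limited memory. Lauritzen and Nilsson (2000) represented such problems by LIMIDs and proposed Single Policy Updating, which cycles through the decisions and optimizes one policy at a time. A cycle is cheap when the diagram has small treewidth.

They gave two results on the number of cycles. If the diagram is soluble, one cycle from the uniform strategy, in a suitable order, finds a global maximum. For a general diagram the number of cycles is finite when pure policies are used. In the general case they recommended a uniform start, an updating order that reverses the diagram, and restarts with other strategies and orders.

It is natural to hope that "finite" can be improved to "polynomial for most probabilities and utilities". Long runs of local search are usually produced by carefully tuned numbers and a carefully chosen start, and random tables ought to destroy both. We show that no such improvement is possible, even for binary variables and bounded treewidth. In our examples only the diagram is designed. All tables are uniformly random, the start is any strategy that does not depend on them, and every updating order is slow.

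Earlier complexity results for LIMIDs concern the worst-case difficulty of finding a global maximum (Mauá *et al.* 2012) or of improving several policies at once (Mauá and Cozman 2016). For local search in general, there are instances in which every improving sequence from a designated start is exponentially long (Schäffer and Yannakakis 1991). Such instances exist at bounded pathwidth (Monien and Tscheuschner 2010; Michel and Scott 2024; Kaznatcheev and Volgering 2026). Their weights are prescribed, and random weights can remove the phenomenon: for Max-Cut, every improving sequence of single flips then has at most quasi-polynomial length with high probability, on any graph (Etscheid and Röglin 2017; Chen *et al.* 2020).

Two lower bounds with random data are closest to ours. Christ and Yannakakis (2023) showed that Howard's policy iteration can need $2^{\Omega(N^{1/3})}$ iterations on $N$ states, even after inverse polynomial perturbations of the non-zero parameters. They allowed constant perturbations for some single-switch rules. The underlying numbers and the initial policy are part of their constructions. Michel and Scott (2024) found graphs with uniformly random weights on which, from a random cut, *some* run of the 3-FLIP algorithm has length $2^{\Omega(\sqrt N)}$. The greedy rule avoids these runs. We know of no earlier superpolynomial bound that combines uniformly random data, an arbitrary independent start and every updating order.

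As in the example of Michel and Scott, the search first assembles a hard problem out of the random numbers. Here the diagram must force it to do so. Section 3 describes the hard problem, and Section 4 shows how random tables can add up many small signals. In Section 5 a clock, itself made of decisions, causes the algorithm to select these signals and then lock its selections.

## 2 Describing random LIMIDs

### 2.1 Diagrams and specifications

A *diagram* is a directed acyclic graph of chance nodes, decision nodes and childless value nodes. All our chance and decision variables have states $0$ and $1$. A *specification* gives a table $p_r(1\mid x_{\mathrm{pa}(r)})$ for each chance node $r$ and a table $U_u(x_{\mathrm{pa}(u)})$ for each value node $u$.

**Definition 1** In the *random specification*, all these table entries are independent and uniform on $[0,1]$.

A *policy* gives a distribution over the states of a decision for each configuration of its parents. It is *pure* if these distributions are degenerate. A *strategy* $q$ consists of one policy for each decision. The product of the policies and the chance tables is a joint distribution, under which the total utility has expectation $\mathrm{EU}(q)$.

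The *treewidth* of a diagram is that of its moral graph. Thus it is bounded if the variables can be placed in bags of bounded size, arranged in a tree, so that each family of variables and each parent set of a value node lies in a bag, and the bags containing any given variable are connected.

### 2.2 Single Policy Updating

An *update* replaces one policy by a pure policy that maximizes the expected utility when the other policies are held fixed. A *cycle* updates every decision once.

**Definition 2** A *run* from $q^0$ is a sequence of cycles that starts at the strategy $q^0$ and ends with the first cycle that leaves the expected utility unchanged. The order within each cycle and the resolution of ties are arbitrary, and may depend on the tables and on the past.

Our decisions have no parents. After the first cycle a strategy is therefore a vector of bits, and an update either keeps a bit or *flips* it.

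### 2.3 Formulation of the result

**Theorem 1** *There are diagrams $\mathcal L_n$, $n\ge2$, with $n^{O(1)}$ nodes, binary variables, one value node, parentless decisions and treewidth bounded by an absolute constant, for which the following holds. For every fixed strategy $q^0$, pure or not, with probability at least $1-2^{-n}$ over the random specification, every run from $q^0$ has at least $2^n$ cycles.*

The diagrams have no arcs into decisions, so reduction leaves them unchanged. A union bound shows that restarts do not shorten the runs either.

**Corollary 1** *Let at most $2^{n/2}$ initial strategies for $\mathcal L_n$ be chosen independently of the random specification. With probability at least $1-2^{-n/2}$, every run from each of them has at least $2^n$ cycles.*

It suffices to prove the theorem for large $n$, since a diagram that works for $n$ also works for smaller values. All implicit constants below are absolute.

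## 3 A slow ascent

We need an objective on which all improving sequences are long, and which tolerates errors at every scale. Like the worst-case examples cited above, it is a chain of gadgets with increasing weights.

A *wheel* $x$ consists of three bits. The words
$$000,\quad 100,\quad 110,\quad 111,\quad 011,\quad 001$$
have *positions* $\theta(x)=0,\dots,5$, and the other two words have no position. A flip between two of the displayed words changes the position by $\pm1$ modulo 6.

A pair of wheels $(x',x)$ *meshes* if both have positions and the *lag* $\ell=2\theta(x')-\theta(x) \bmod 6$ belongs to $\{0,1,2\}$. There are 18 meshing pairs. For $M\ge16$, let $\varphi(x',x)=M-\ell$ if the pair meshes, and let $\varphi(x',x)=0$ otherwise.

Consider wheels $x_1,\dots,x_{n+1}$. We call $(x_{i+1},x_i)$ the $i$th pair and write $\ell_i$ for its lag.

**Definition 3** A function $\Phi$ of the wheels is a *gear function* if there are $M\ge16$ and functions $\varphi_i$ with $|\varphi_i-\varphi|\le1/8$ such that each flip changes $\Phi$ by
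$$\sum_{i=1}^n\kappa_i\cdot\bigl(\text{change in }\varphi_i(x_{i+1},x_i)\bigr).$$
The numbers $\kappa_i>0$ may depend on the configuration and the flip, but must satisfy $4\le\kappa_i/\kappa_{i-1}\le M/4$.

A configuration is *admissible* if all pairs mesh and $\ell_n\le1$. At the *start*, all positions are 1, and so all lags are 1. A *turn* of wheel $i\le n$ advances its position by one. It is available when $\ell_i\ge1$ and either $i=1$ or $\ell_{i-1}=0$. A turn preserves admissibility.

**Lemma 1** *At an admissible configuration, an available turn increases a gear function by at least $\kappa_1/2$. Every other flip decreases it by at least $\kappa_1/2$.*

**Proof:** A change in $\varphi_i$ differs from the corresponding change in $\varphi$ by at most $1/4$. For a flip in wheel $i$, where $2\le i\le n$, there are three cases.

1. Pair $i$ ceases to mesh. The change is at most $-\kappa_i(M-\frac94)+\frac94\kappa_{i-1}\le-\kappa_{i-1}$.
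2. Pair $i$ still meshes but pair $i-1$ does not. The change is at most $\frac54\kappa_i-\kappa_{i-1}(M-\frac94)\le-\kappa_{i-1}$.
3. Both pairs still mesh. An advance lowers $\ell_i$ by one and raises $\ell_{i-1}$ from 0 to 2. It is therefore a turn, and gains at least $\frac34\kappa_i-\frac94\kappa_{i-1}\ge\frac34\kappa_{i-1}$. By the same estimate a retreat loses at least $\frac34\kappa_{i-1}$.

A flip in wheel 1 affects only pair 1. It raises $\varphi$ by one if it is a turn, and otherwise lowers $\varphi$ by at least one. A flip in wheel $n+1$ either breaks pair $n$ or, because $\ell_n\le1$, raises $\ell_n$ from 0 to 2. □

Every turn lowers the *load* $\sum_i(2^i-1)\ell_i$ by one. While the load is positive, the first wheel with a positive lag can turn. Hence every maximal sequence of turns from the start has length $2^{n+1}-n-2$.

The sum $\sum_i2^{i-1}\ell_i$ falls by one when wheel 1 turns and is unchanged by other turns. So wheel 1 turns exactly $2^n-1$ times.

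**Example 1** For $n=2$ the lags $(\ell_2,\ell_1)$ pass through $(1,1)$, $(1,0)$, $(0,2)$, $(0,1)$, $(0,0)$. Wheel 2 has more to gain than wheel 1, but must wait for it. □

## 4 Passing signals through random tables

### 4.1 Collectors and their slopes

**Definition 4** A *collector* is a rooted tree of chance nodes with arcs directed towards the root. Its leaves are called *inputs* and may have parents outside the tree. Each remaining *inner* node has one or two parents, all in the tree.

The *marginal* of a node is its probability of being 1. If the inputs are independent with marginals $y=(y_j)$, the marginal $F(y)$ of the root is affine in each $y_j$. We call $F$ the *output*.

The *slope* of an arc is the derivative of the marginal of the child with respect to that of the parent. Slopes have modulus at most 1, and $\partial_jF$ is the product of the slopes on the path from input $j$ to the root. Values at $y=0$ are called *reference* values.

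For a child with one parent, the slope is a difference $\xi$ of two independent uniform variables. It is symmetric, has density at most 1, and satisfies $\mathbf E|\xi|=1/3$ and $\mathbf E\xi^2=1/6$. For a child with two parents, the slope is
$$a=(1-m)\xi_0+m\xi_1,\tag{1}$$
where $m$ is the marginal of the other parent and $\xi_0,\xi_1$ are independent copies of $\xi$, independent also of $m$. A change in $m$ changes $a$ by at most twice as much.

Given $m$, the slope (1) has density at most 2. Thus every reference slope satisfies
$$\mathbf P(|a|<\tau)\le4\tau,\qquad \mathbf E|a|^{-1/2}\le4.\tag{2}$$
The slopes along a directed path are independent, because each depends only on the table of the child and on the subtree of its other parent.

A *chain of length $L$* consists of $L$ successive nodes with one parent each. Its *gain* $\gamma$ is the product of their slopes. Markov's inequality and (2) give
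$$\mathbf P(|\gamma|>2^{-L})\le(2/3)^L,\qquad \mathbf P(|\gamma|<64^{-L})\le2^{-L}.\tag{3}$$

**Lemma 2 (Monotone collectors)** *Let a collector have at most $N$ nodes, and let $0<\varepsilon\le1/2$. There is $L=O(\log(N/\varepsilon))$ with the following property. If a chain of length $L$ is inserted after each input, then with probability at least $1-\varepsilon$ each $\partial_jF$ has constant sign on the unit cube and modulus at least $64^{-L}(\varepsilon/(16N))^N$.*

**Proof:** By (2), with probability at least $1-\varepsilon/2$ the arcs outside the new chains all have reference slopes of modulus at least $\varepsilon/(8N)$. Choose $L$ so that $2N(2/3)^L\le\varepsilon/(16N)$. By (3), with probability at least $1-\varepsilon/2$ all the new gains have modulus in $[64^{-L},2^{-L}]$.

Every marginal at or beyond the end of a new chain then stays within $N2^{-L}$ of its reference value. So each slope stays within $\varepsilon/(16N)$ of its reference value, and the result follows. □

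### 4.2 Balanced collectors

We shall need a law of large numbers for the inputs of a collector. This requires that the output be nearly linear and that no small set of inputs dominate it. Write
$$w_j=\partial_jF(0),\qquad e_j=\sup_y|\partial_jF(y)-w_j|,\qquad S=\sum_j|w_j|.$$

**Lemma 3 (Balanced collectors)** *There is an absolute constant $C$ with the following property. For all $\varepsilon,\eta\in(0,1/2]$ there are a collector with $(\varepsilon\eta)^{-O(1)}$ nodes and a number $\mu\ge(\varepsilon\eta)^{O(1)}$ such that, with probability at least $1-\varepsilon$,*
$$\varepsilon^C\mu\le S\le\varepsilon^{-C}\mu,\tag{4}$$
$$S\le\eta,\qquad\sum_je_j\le\eta S,\qquad\sum_jw_j^2\le\eta^2S^2.\tag{5}$$

It is essential that the range of $S/\mu$ in (4) does not depend on $\eta$. The proof adapts the second moment argument for multiplicative cascades (Kahane and Peyrière 1976).

**Proof:** Take a complete binary tree of height $16L$. Make each of its leaves the last node of a chain of length $L\ge2$ leaving an input. We choose $L$ at the end.

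*Moments of slopes.* Let $a_h$ be the reference slope of an arc into a node of height $h\ge1$, and put $\alpha_h=\mathbf E|a_h|$ and $\beta_h=\mathbf Ea_h^2$. For fixed $m$, the mean modulus of (1) is a convex function of $m$, symmetric about $1/2$. From the distribution of a sum of four uniform variables, its value at $1/2$ is $(2^5-4)/5!=7/30$. Hence $7/30\le\alpha_h\le1/3$.

The marginal $m$ of an inner node is an average of its table entries. The weights $\pi_k$ are the probabilities of its parent configurations and are independent of these entries. Therefore
$$\mathbf E\{m^2+(1-m)^2\}=\tfrac12+\tfrac16\,\mathbf E\sum_k\pi_k^2\le\tfrac23.$$
The sum $\sum_k\pi_k^2$ is the product of $m'^2+(1-m')^2$ over the marginals $m'$ of the parents. So if the node has an inner parent, the bound improves to $\frac12+\frac19=\frac{11}{18}$. By (1), $\beta_h\le11/108$, and thus
$$\frac{\beta_h}{2\alpha_h^2}\le\frac{275}{294}<\frac{15}{16}.\tag{6}$$

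Let $\mu=\mathbf ES=3^{-L}\prod_h(2\alpha_h)$, so that $3^{-L}(7/15)^{16L}\le\mu\le3^{-L}$. Independence along paths gives
$$\mathbf E\sum_jw_j^2=6^{-L}\prod_h(2\beta_h)\le(3/2)^L(15/16)^{16L}\mu^2\le(2/3)^L\mu^2.\tag{7}$$

*Departure from linearity.* For a node, let $\nu$ be the largest deviation of its marginal from the reference value. At height 0 we have $\mathbf E\nu=3^{-L}$. The slope (1) never exceeds $\max(|\xi_0|,|\xi_1|)$ in modulus. This maximum has mean $7/15<1/2$ and is independent of both subtrees. By induction, $\mathbf E\nu\le3^{-L}$ at every height.

Let $\gamma_j$ be the gain of the chain at input $j$. Along the path from $j$, let $\nu_h$ refer to the other parent of the node at height $h$. Then
$$e_j\le|\gamma_j|\Bigl\{\prod_h(|a_h|+2\nu_h)-\prod_h|a_h|\Bigr\}.$$
The pairs $(a_h,\nu_h)$ and the gain $\gamma_j$ are independent. So for large $L$,
$$\mathbf E\sum_je_j\le\mu\bigl\{(1+9\cdot3^{-L})^{16L}-1\bigr\}\le(2/3)^L\mu.\tag{8}$$

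*The lower tail of $S$.* Let $S_h$ be the analogue of $S$ for a subtree of height $h$, with its chains. We have $S_h=|a'|S'+|a''|S''$, where $S',S''$ are independent copies of $S_{h-1}$. The slope $a'$ is independent of $S'$, and $a''$ is independent of $S''$. Given both subtrees, the mean of $|a'a''|$ is at most $1/6$ by the Cauchy–Schwarz inequality. Hence
$$\mathbf ES_h=2\alpha_h\mathbf ES_{h-1},\qquad \mathbf ES_h^2\le2\beta_h\mathbf ES_{h-1}^2+\tfrac13(\mathbf ES_{h-1})^2.$$

By (6), the ratio $\omega_h=\mathbf ES_h^2/(\mathbf ES_h)^2$ satisfies $\omega_h\le\frac{15}{16}\omega_{h-1}+2$, with $\omega_0=(3/2)^L$. So $\omega_h\le33$ for $h\ge8L$. Since $\mathbf ES_h\ge\mu$, the Paley–Zygmund inequality gives $\mathbf P(S_h\ge\mu/2)\ge1/132$ for these $h$.

Let $k$ be the least integer with $2^k\ge1056/\varepsilon$, and assume $L\ge k$. There are $2^k$ independent subtrees of height $h=16L-k$. Except with probability $\varepsilon/8$, one of them has $S_h\ge\mu/2$. Condition on all these subtrees and choose the first such one.

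The $k$ slopes from it to the root remain independent and satisfy (2). By Markov's inequality their product has modulus at least $(\varepsilon/8)^216^{-k}$, except with probability $\varepsilon/8$. This gives the lower bound in (4) with an absolute constant $C$.

Finally, by (7), (8) and Markov's inequality, each of the bounds
$$S\le\frac8\varepsilon\,\mu,\qquad\sum_je_j\le\frac8\varepsilon(2/3)^L\mu,\qquad\sum_jw_j^2\le\frac8\varepsilon(2/3)^L\mu^2$$
fails with probability at most $\varepsilon/8$. The remaining assertions follow when $L$ is a sufficiently large multiple of $\log(1/(\varepsilon\eta))$. □

## 5 Slow convergence within LIMIDs

We first construct a *unit* that is slow with probability bounded away from zero. The final diagram consists of $O(n)$ units.

### 5.1 The diagram of a unit

With $C$ as in Lemma 3, put
$$L_1=\lceil(4C+5)\log_2n\rceil,\qquad M=128^{L_1},\qquad\eta=1/(Mn^4).$$
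Thus $M$ and $1/\eta$ are polynomial in $n$. The unit contains wheels $x_1,\dots,x_{n+1}$, whose bits are decisions, and the following further parts.

1. **Main collector.** Take $n$ copies of the collector of Lemma 3, with $\varepsilon=n^{-2}$, and call them *levels*. Each input $j$ of level $i$ has as parents the bits of $x_{i+1}$ and $x_i$ and a decision $s_j$ of its own, called its *selector*. The levels are joined by a *spine*. Let $b_1$ be the root of level 1. For $i\ge2$, the parents of $b_i$ are the root of level $i$ and the end of a chain of length $L_1$ leaving $b_{i-1}$. The root of the main collector is $b_n$.

2. **Locks.** Each input $j$ is assigned a meshing pair $p_j$, called its *type*. The assignment is fixed in Section 5.2. The type and the parity of the level divide the inputs into 36 *classes*. For each non-empty class, form a new collector by copying the union of the paths from its inputs to $b_n$. The copy of input $j$ has as parents $s_j$ and a new decision $t_j$, its *partner*.

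3. **Drivers.** Divide the wheel bits into six groups according to their place in the wheel and the parity of the wheel. For each group, represent its bit in $x_i$ by one input of level $\min(i,n)$. Form a new collector by copying the union of the paths from these inputs to $b_n$. Each copied input has the bit it represents as its only parent.

4. **Control.** There are 24 *guard* decisions $g$ and 42 *clock* decisions $c$. The latter form 14 further wheels.

5. **Gates.** The root of each of the at most 43 collectors is followed by a chain of length $L_2$, all of whose nodes receive the clock bits as additional parents. We choose $L_2=n^{O(1)}$ in Section 5.4.

6. **Outcome.** A chance node $o$ has as parents the guard, the clock and the last nodes $v_b$ of the gates.

In the locks and drivers we insert the chains of Lemma 2, with $\varepsilon=1/n$. Within a unit, updates are understood to maximize the marginal of $o$.

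**Lemma 4** *A unit has $n^{O(1)}$ nodes and bounded treewidth.*

**Proof:** The size bound follows from Lemmas 2 and 3. For the treewidth, regard the end of an inserted chain as the copy of the corresponding input. For each node of the main collector, form a bag containing that node, its parents in the collector, and all copies of these nodes. Join the bags as in the main collector.

Add $s_j$ and $t_j$ to the bag of input $j$. Add $x_i$ to all bags in the smallest subtree that contains the levels using $x_i$. No bag receives more than two wheels.

Each inserted chain, with its input, is covered by a path of bags attached to the bag of the corresponding input $j$. A bag on this path holds two consecutive nodes and the decisions in the bag of $j$. Each gate is similarly covered by a path attached to the bag of $b_n$. Finally add $o$ and its parents to every bag. All families are now covered, the bags containing any variable are connected, and the bags have bounded size. □

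### 5.2 Selecting a gear function

For the moment, draw the types independently, with
$$\mathbf P(p_j=p)=\varphi(p)/Z,\qquad Z=\sum_p\varphi(p)\le18M.$$

We make three normalizations.

- Rename the states of each wheel bit so that changing it from 0 to 1 moves the marginal of its driver input in the direction of that input's reference derivative. Positions and types refer to these names.
- Let $T_j(s,p)$ be the table of input $j$ of the main collector, less $1/2$, multiplied by the sign of the reference derivative of the main output at $j$. Here $s$ is the state of the selector and $p$ is that of the pair of wheels.
- Define $\Lambda_j(s,t)$ in the same way from the input of the lock that has parents $s_j,t_j$.

The uniform distribution is invariant under these renamings and reflections. So all entries of the $T_j$ and $\Lambda_j$ are independent and uniform on $[-1/2,1/2]$. They are also independent of the types, the driver tables and the inner tables of the main collector.

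Under single flips, $\Lambda_j$ has either one or two local maxima. It has two exactly when its two largest entries are at opposite corners, which has probability $1/3$. In that case we call $j$ *bistable*. Define
$$\bar s_j=\begin{cases}\arg\max_sT_j(s,p_j)&\text{if $j$ is bistable,}\\ \text{the first coordinate of the maximizer of }\Lambda_j&\text{otherwise.}\end{cases}$$
Call $j$ *good* if $e_j\le|w_j|/2$, where these quantities refer to the level containing $j$.

**Lemma 5** *For large $n$ there are an assignment of types and a number $\zeta\ge2^{-n^{O(1)}}$ such that the following hold with probability at least $1/2$ over the tables of the collectors.*

*(a) Flipping a wheel bit from 0 to 1 raises the output of its driver by at least $\zeta$. Flipping $s_j$ or $t_j$ changes the output of its lock by at least $\zeta$, in the same direction as $\Lambda_j$.*

*(b) If $j$ is good, flipping $s_j$ changes the main output by at least $\zeta$, in the same direction as $T_j$.*

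*(c) For any fixed selectors with $s_j=\bar s_j$ for all good $j$, the main output is a gear function of the wheels with $\kappa_1\ge2\zeta$.*

**Proof:** We show that with random types the assertions fail with probability $O(1/n)$. Some fixed assignment then does at least as well.

With failure probability $O(1/n)$ we may assume all of the following.

- Every level satisfies (4) and (5).
- Every lock and driver satisfies the conclusion of Lemma 2.
- The arcs into $b_2,\dots,b_n$ have reference slopes of modulus at least $n^{-2}$.
- The chains of the spine have gains of modulus in $[64^{-L_1},2^{-L_1}]$.
- All reference slopes, and all differences between two entries of an input table, have modulus at least $2^{-n}$.

Assertion (a) now follows for a suitable $\zeta$.

Write the main output as $H(F_1,\dots,F_n)$, where $F_i$ is the output of level $i$. Let $S^{(i)}$ be the value of $S$ for that level. By (5), each $F_i$ stays within $2\eta$ of its reference value. On the box defined by these bounds, each slope in the spine varies by at most $4n\eta\le n^{-2}/2$.

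Hence $\partial_iH$ has a constant sign $\sigma_i$ on the box and modulus at least $(n^{-2}64^{-L_1}/2)^n$. For good $j$, the derivative $\partial_jF_i$ has constant sign and modulus at least $|w_j|/2\ge2^{-n^{O(1)}}$. This proves (b).

Let $A_i$ and $B_i$ be the slopes into $b_i$ from level $i$ and from the chain, let $\gamma_i$ be the gain of this chain, and put $A_1=1$. Throughout the box,
$$\left|\frac{\partial_iH}{\partial_{i-1}H}\right|=\left|\frac{A_i}{A_{i-1}\gamma_iB_i}\right|\in\bigl[\tfrac12n^{-2}2^{L_1},\;4n^464^{L_1}\bigr].$$
By (4), $S^{(i)}/S^{(i-1)}\in[n^{-4C},n^{4C}]$. So at every point of the box the numbers
$$\kappa_i=|\partial_iH|\,S^{(i)}/(18Z)\tag{9}$$
satisfy $4\le\kappa_i/\kappa_{i-1}\le M/4$ and $\kappa_1\ge2^{-n^{O(1)}}$.

Next condition only on the driver tables and the inner tables of the main collector, and suppose that (5) holds in every level. The triples $(p_j,T_j,\Lambda_j)$ are independent. Fix $p\in\{0,1\}^6$.

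If $j$ is bistable and $p_j=p$, then $T_j(\bar s_j,p)$ is the larger of two centred uniform variables and has mean $1/6$. In every other case $\bar s_j$ is independent of $T_j(\cdot,p)$, and the mean is zero. Therefore
$$X_i(p)=\sum_{j\text{ in level }i}|w_j|\,T_j(\bar s_j,p)$$
has mean $S^{(i)}\varphi(p)/(18Z)$ and variance at most $(\eta S^{(i)})^2/4$. By Chebyshev's inequality, except with probability $16/n$, every $X_i(p)$ is within $n\eta S^{(i)}$ of its mean.

Replacing $F_i(y)$ by $F_i(0)+\sum_jw_jy_j$ causes an error of at most $\sum_je_j\le\eta S^{(i)}$. The inputs that are not good have total weight at most $2\eta S^{(i)}$. So for selectors as in (c) there is a constant $d_i$ such that, for all $p$,
$$\Bigl|\sigma_iF_i-d_i-\frac{S^{(i)}}{18Z}\varphi(p)\Bigr|\le(n+3)\eta S^{(i)}.$$

Put $\varphi_i=18Z(\sigma_iF_i-d_i)/S^{(i)}$. Then $|\varphi_i-\varphi|\le324(n+3)/n^4\le1/8$. The mean value theorem, applied to $H$, gives the representation of Definition 3 with the coefficients (9). This proves (c). □

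We fix these types. They do not depend on the initial strategy.

### 5.3 Starting the clock

Let $\Gamma(c)$ be the function $\sum_{i=1}^{13}4^i\varphi(c_{i+1},c_i)$ of the clock wheels, formed with $M=16$ and rescaled to take values in $[0,1]$. It is a gear function. Its start $c^0$ has load $2^{14}-15=16369$.

The next lemma brings the clock to $c^0$ from any initial strategy and in any updating order.

**Lemma 6** *For every initial strategy there is an event, determined by the table of $o$ and of probability at least an absolute positive constant, on which the following hold for every sequence of cycles.*

*(a) The first cycle strictly increases the marginal of $o$ and ends with $c=c^0$.*

*(b) Afterwards the clock changes only by turns. Every later cycle that begins with positive clock load strictly increases the marginal of $o$.*

*(c) For fixed states of the control, the marginal of $o$ is a function of the marginals of the $v_b$. Its partial derivatives lie in $[\lambda,2\lambda]$ for some $\lambda>0$.*

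In (c) the $v_b$ are taken to be independent, as they are under every pure strategy.

**Proof:** Name the states of the guard so that initially $\mathbf P(g_j=1)\le1/2$ for $j\le12$ and $\mathbf P(g_j=0)\le1/2$ for $j>12$. Let $|g|$ be the number of ones in $g$, and let $\mathbf 1$ be the word of 24 ones. Put $\psi(g)=|g|$ if $g=1^k0^{24-k}$ for some $k$, and put $\psi(g)=-|g|$ otherwise. Every flip changes $\psi$ by at least 1, and its only local maximum is $\mathbf 1$.

Each word $1^k0^{24-k}$ has at least 12 coordinates of initial probability at most $1/2$. So, with the other guard policies at their initial values, choosing $g_j=1$ instead of $g_j=0$ changes the expectation of $\psi$ by at most
$$-1+2^{-11}\sum_{k=0}^{24}2k<-\tfrac12.\tag{10}$$

By Lemma 1, there is $\delta\in(0,1/100]$ such that every flip at an admissible clock configuration changes $\Gamma$ by at least $50\delta$ in modulus. With $\mathrm{dist}$ denoting Hamming distance, define
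$$W(g,c,v)=200\,\psi(g)+\delta\sum_bv_b+\begin{cases}\Gamma(c)&\text{if }g=\mathbf 1,\\-2\,\mathrm{dist}(c,c^0)&\text{otherwise.}\end{cases}$$
Fix an increasing affine map that takes all numbers within distance 1 of the range of $W$ into $[0,1]$. Our event is that the table of $o$ is the image of a function within $\delta/10$ of $W$. The table has a bounded number of entries, so this event has probability at least an absolute positive constant.

In the units of $W$, the derivatives in (c) lie between $0.8\delta$ and $1.2\delta$, which proves (c). The term $\delta\sum_bv_b$ and the error in the table affect any comparison by less than $44\delta$. Together with the last term of $W$, they affect it by less than 86.

By (10), the first guard bit to be updated is therefore set to 0. It follows that $\mathbf P(g=\mathbf 1)\le1/2$ throughout the first cycle. In that cycle each clock bit prefers its value in $c^0$, by a margin of at least $1-\frac12-44\delta>0$.

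Suppose the first cycle gave no strict increase. Applying (10) to the successive guard updates, we find that every guard policy was already degenerate at 0. This contradicts the naming of the states of $g_{24}$, and (a) follows.

From then on the guard flips exactly when $\psi$ increases. It reaches $\mathbf 1$ and stays there. Until then the clock remains at $c^0$. Thereafter, by Lemma 1, an updated clock bit flips exactly when the flip is a turn. All these flips are strict improvements, and one is available whenever the clock load is positive. So a complete cycle that begins with positive clock load contains one. This proves (b). □

We divide the time after the first cycle into 38 *phases*. Each of the first 37 lasts for 252 turns of the clock, and phase 38 is the remainder. This is possible since $37\cdot252<16369$. The phase is determined by the load, and hence by $c$.

A cycle contains at most 42 clock turns. The cycles in which a phase begins and ends thus account for at most 84 of its turns. So each of the first 37 phases contains at least four complete cycles.

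### 5.4 Setting priorities

For a fixed clock configuration $c$, gate $b$ is a chain with some gain $G_b(c)$. Different pairs $(b,c)$ use different table entries, so these gains are independent. Each has a uniform sign, independent of its modulus. Also, $\log|G_b(c)|$ is a sum of $L_2$ independent copies of $\log|\xi|$, which has finite positive variance. Put
$$Y_b(c)=\frac{\log|G_b(c)|-L_2\,\mathbf E\log|\xi|}{\sqrt{L_2}}.$$
Call a lock or driver *strong* at $c$ if $Y_b(c)\ge2$, and *weak* if $Y_b(c)\le-2$.

Associate phases $1,\dots,36$ with the 36 classes. We require the following *schedule* at every clock configuration reachable from $c^0$ by turns.

- The main gate has positive gain and $|Y_b(c)|\le1$.
- Every lock has positive gain. It is weak in the phase of its own class and strong in all other phases.
- Every driver is strong in phases $1,\dots,37$ and weak in phase 38.
- Say that a driver *asks for* 1 if its gain is positive and for 0 otherwise. In the phase of a class with type $p$, the drivers ask for $(x_{i+1},x_i)=p$ at all levels $i$ of the parity of the class. In phase 37 they ask for the start of the wheels.

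The last requirement is consistent, since in each case it prescribes one word for the odd wheels and one for the even wheels.

The schedule consists of a bounded number of independent conditions. By the central limit theorem, its probability is at least an absolute positive constant for all large $L_2$. Choose such an $L_2=n^{O(1)}$ with $\exp(\sqrt{L_2})>2/\zeta$.

**Lemma 7** *There is an absolute constant $\rho>0$ with the following property. For large $n$ and every initial strategy, with probability at least $\rho$, each of the first $2^{n-2}$ cycles in every sequence of cycles strictly increases the marginal of $o$.*

**Proof:** The event of Lemma 5, the event of Lemma 6 and the schedule concern disjoint sets of tables. So they hold together with probability at least some absolute $\rho>0$. Assume that they do.

A wheel bit affects only the main collector and one driver. A selector affects only the main collector and one lock, and a partner affects only one lock. Outputs lie in $[0,1]$. By Lemma 6(c) and the choice of $L_2$, the updates of these decisions after the first cycle obey two rules:

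- A change of at least $\zeta$ in a strong collector outweighs any change in the main collector.
- A change of at least $\zeta$ in the main collector outweighs any change in a weak collector.

Let $j$ be a good input, and consider the phase of its class. In the first complete cycle of this phase, the wheels take the values asked for by the drivers, and they keep them for the rest of the phase. Input $j$ then sees the pair $p_j$.

Its lock is weak. By Lemma 5(b), in the second complete cycle $s_j$ takes the value $\arg\max_sT_j(s,p_j)$, and keeps it for the rest of the phase. In the third, $t_j$ takes the value that maximizes $\Lambda_j(s_j,\cdot)$.

If $j$ is bistable, $(s_j,t_j)$ is now a local maximum of $\Lambda_j$, because each value of $s_j$ occurs in one of the two local maxima. The lock is strong in every later phase, so this pair never moves again.

In phase 37 all locks are strong. Every pair $(s_j,t_j)$, good or not, then moves only by increasing $\Lambda_j$. It moves at least once per cycle until it reaches a local maximum, which takes at most three moves. It stays there throughout phase 38. If $j$ is not bistable, this local maximum is unique and has $s_j=\bar s_j$.

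Thus, when phase 38 begins, all selectors are permanently fixed, and $s_j=\bar s_j$ for every good $j$. The drivers have also brought the wheels to their start, and from now on the drivers are weak. By Lemmas 5(c) and 1, an updated wheel bit flips exactly when the flip is a turn, and each turn is a strict improvement.

Every cycle that begins before phase 38 gives a strict increase by Lemma 6. Every subsequent cycle contains a turn until the load of the wheels is zero. This requires $2^n-1$ turns of wheel 1, of which a cycle contains at most three. Since $(2^n-1)/3\ge2^{n-2}$, the result follows. □

### 5.5 Combining the units

**Proof of Theorem 1:** Take $R=\lceil(n+1)/\rho\rceil$ disjoint units with parameter $n+2$. Make their outcome nodes the inputs of one further collector, with $O(R)$ nodes, and insert the chains of Lemma 2 with $\varepsilon=2^{-n-1}$. Let its root be the only parent of the value node. This is $\mathcal L_n$. Each unit meets the new collector in a single node, so by Lemma 4 the diagram has polynomial size and bounded treewidth.

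Under any strategy, the outcome nodes of different units are independent. Condition on the inner tables of the new collector and on the two utilities, which are almost surely distinct. With probability at least $1-2^{-n-1}$, the expected utility is strictly monotone in the marginal of each outcome node, in a direction that does not depend on the strategy. Where it is decreasing, exchange the two states of that outcome node. This preserves the distribution of its table.

An update in $\mathcal L_n$ is now exactly an update that maximizes the marginal of the outcome node of its own unit. The units have independent tables. So, except with probability $(1-\rho)^R\le2^{-n-1}$, some unit satisfies the conclusion of Lemma 7 for the restriction of $q^0$ to that unit.

Whatever the updating orders, each of the first $2^n$ cycles then contains a strict improvement in this unit. No update decreases the expected utility, so none of these cycles ends the run. □

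## 6 Perspectives

Solubility is a property of the diagram that guarantees fast convergence, from the uniform strategy and in a suitable order, for all tables. Theorem 1 shows that a diagram can equally guarantee slow convergence for nearly all tables. For diagrams with $N$ nodes, the lower bound is $2^{N^a}$ for some absolute $a>0$. With binary parentless decisions, counting pure strategies gives the upper bound $2^N+1$. So randomness in the tables can improve the counting bound by at most a fixed power in the exponent.

The theorem also excludes a polynomial or quasi-polynomial smoothed bound in the model where each entry has an arbitrary density on $[0,1]$ bounded by $\phi$. The uniform density is allowed in this model for every $\phi\ge1$.

The result is asymptotic, and its constants are very large. It also depends on the exact stopping rule. With one utility in $[0,1]$, stopping when a cycle gains less than $\tau$ ends the run within $1+1/\tau$ cycles, although the resulting strategy need not be a local maximum. Some restriction on the initial strategy is unavoidable, since a start chosen with knowledge of the tables could already be optimal.

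We leave open the smallest treewidth at which random tables can give superpolynomial runs. In particular, we do not know whether this can happen on simple chains such as the pig breeding diagram of Lauritzen and Nilsson, extended over many stages.
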